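# The orbit problem for two permutations is as hard as solving sparse linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orbit problem asks whether some element of a permutation group, given by generators, carries one string to another. Lin and Zhou solved it in linear time for one generator. We show that a second generator brings in the whole of sparse linear algebra over a prime field. For each fixed prime $p$, a linear system of size $N$ over $\mathbb F_p$ reduces to the orbit problem for binary strings of length $O(N\log^2N)$ under a transitive, metabelian, two-generator $p$-group. This group is a quotient of the lamplighter group $C_p\wr\mathbb Z$. Conversely, for every action of $C_p\wr\mathbb Z$ given by its standard generators, finding an element that carries one string to the other reduces, in randomised quasi-linear time, to solving sparse systems over $\mathbb F_p$. The two search problems therefore have the same randomised complexity up to polylogarithmic factors. Their common exponent is at most 2, and it equals 2 unless sparse systems can be solved polynomially faster than by Wiedemann's algorithm. For two-generator $p$-groups of derived length at most three, even testing membership is as hard as deciding whether a sparse system is solvable.

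**Keywords:** symmetry reduction · orbit problem · lamplighter groups · sparse linear systems · conditional lower bounds

## 1 Introduction

A model checker that exploits symmetry visits only one state from each class of equivalent states [6]. If the system has $n$ processes, a state is a string of length $n$, and the symmetries form a group $G$ of permutations of the positions. The checker must then solve the *orbit problem*: given generators of $G$ and strings $v,w$, is $gv=w$ for some $g\in G$? This test is repeated throughout the search, so the degree of its running time matters.

> **Example 1 (A ring with coupled swaps).** Each of $m$ nodes on a ring runs four processes, indexed by $(y,z)\in\{0,1\}^2$. One symmetry $\sigma$ rotates the ring. Another symmetry $\tau$ flips $y$ at node 0 and flips $z$ at every node of a fixed set $D$. The rotated copies of $\tau$ are $m$ commuting involutions, and $\langle\sigma,\tau\rangle$ has order $2^mm$.
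>
> If $D$ is empty, we can normalise each node separately and then compare two strings up to rotation. For other sets $D$ the abstract group is the same, but a flip chosen at one node affects other nodes. We shall see that, for a suitable $D$, comparing two states can encode any sparse linear system over $\mathbb F_2$.

The general orbit problem is at least as hard as graph isomorphism [6]. For solvable groups it can be solved in polynomial time [2, 13], as can membership in arbitrary permutation groups [8]. Lin and Zhou [12] gave a linear-time algorithm for groups with one generator and asked which other classes admit one. They also observed that two generators suffice for graph-isomorphism hardness. That observation gives no explicit exponent, and it says nothing about solvable groups.

We measure the cost of a second generator against the cost of solving a sparse linear system over a fixed prime field. Wiedemann's algorithm [20, 10] solves a system of size $N$ in time $\tilde O(N^2)$, and we know of no algorithm with a smaller exponent. Bafna and Vyas [3] conjecture a quadratic lower bound for the related problem of sparse rank over the reals. Several other hypotheses of fine-grained complexity have recently been refuted [1, 7]. This makes it desirable to have reductions in both directions, which stay informative whatever the true exponent turns out to be.

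**Contributions.** Fix a prime $p$. We first reduce systems of size $N$ over $\mathbb F_p$ to the orbit problem on $O(N\log^2N)$ points (Theorem 1). The strings are binary, and the group is a transitive metabelian $p$-group with two generators that depend only on $p$ and $N$. For $p=2$ it is the group of Example 1. With a theorem of Burns and Medvedev [5], this gives hardness for every class defined by a group law, unless its finite two-generator groups have nilpotent subgroups of bounded class and index (Corollary 1).

Secondly, we prove a converse for all finite actions of $C_p\wr\mathbb Z$, given by the standard generators and over any alphabet (Theorem 2). It concerns the search versions of the two problems and uses randomisation. It yields an $\tilde O(n^2)$ algorithm for these actions and shows that the first reduction is optimal for them, up to polylogarithmic factors.

Thirdly, we reduce solvability of sparse systems to *membership* in a two-generator $p$-group of derived length at most three, all of whose orbits have polylogarithmic size (Theorem 3).

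The reductions are unconditional. The quadratic lower bounds that follow from them assume that sparse systems need essentially quadratic time. We prove no unconditional superlinear bound. We are not aware of an earlier superlinear conditional bound for either group problem with a bounded number of generators.

The closest earlier work is that of McKenzie and Cook [16], who related abelian permutation groups to linear congruences. Encoding a system in an abelian group takes one generator per unknown, and our task is to manage with two. Kyng and Zhang [11] proved results in a similar spirit for structured real matrices. We also borrow several techniques:

- routing networks as a way of making constraints regular [18];
- descent through a series with linear layers [14, 15];
- random projection to scalar recurrences [20];
- the isolation of commutators in a wreath product, due to Neumann and Neumann [17].

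**Organisation.** Section 2 fixes notation and states the algorithms we quote. Section 3 proves the lower bound for the orbit problem, and Section 4 proves the converse. Section 5 treats membership. Section 6 lists open questions.

## 2 Preliminaries

**General Notations.** The prime $p$ is fixed, and implied constants may depend on it. The notation $\tilde O$ hides polylogarithmic factors. Intervals such as $[i,j)$ consist of integers. We write $\mathbf 1_E$ for 1 if $E$ holds and for 0 otherwise. The coefficient of $X^i$ in a polynomial $f$ is $f_i$.

**Permutation Groups.** Permutations of a set $\Omega$ of size $n$ are composed from right to left. They act on strings $v:\Omega\to\Gamma$ by $(gv)(u)=v(g^{-1}u)$. The *search version* of the orbit problem asks for a permutation $g\in G$ with $gv=w$, or for a report that none exists. We put $[g,h]=g^{-1}h^{-1}gh$, and longer commutators are bracketed from the left.

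Given permutations $\sigma$ and $\tau$, put $\tau_i=\sigma^i\tau\sigma^{-i}$. We call $(\sigma,\tau)$ a *lamplighter pair* if $\tau^p=\mathrm{Id}$ and all the $\tau_i$ commute. These pairs are exactly the images of the standard generators of $C_p\wr\mathbb Z$ in its finite actions. For such a pair and $f\in\mathbb F_p[X]$, write $\tau^f=\prod_i\tau_i^{f_i}$. The elements $\tau^f$ form an elementary abelian normal subgroup $M$ of $G=\langle\sigma,\tau\rangle$, and $G=M\langle\sigma\rangle$.

**Linear Systems.** The *size* of a system over $\mathbb F_p$ is the total number of its equations, unknowns and nonzero coefficients. The decision problem asks whether the system is solvable. The search problem also asks for a solution when there is one. The latter can be solved in randomised time $\tilde O(N^2)$ for size $N$ [20, 10]. Our conditional statements use the following assumption.

**Hypothesis $\mathrm H_p$.** For no $\varepsilon>0$ can solvability of systems of size $N$ over $\mathbb F_p$ be decided in randomised time $O(N^{2-\varepsilon})$.

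**Known Algorithms.** We quote three results.

**Proposition 1 (Lin and Zhou [12]).** *For a permutation $g$ of $n$ points and strings $v,w$, the set $\{s\in\mathbb Z:g^sv=w\}$ is empty or has the form $s_0+d\mathbb Z$. In time $\tilde O(n)$ one can decide which, and in the second case compute $s_0$, $d$, $g^{s_0}$ and $g^d$.*

Their reduction produces one congruence per cycle, with a modulus dividing the cycle length. There are $O(\sqrt n)$ distinct moduli and cycle lengths, so $s_0$ and $d$ have $\tilde O(\sqrt n)$ bits. Merging the congruences, and reducing $s_0$ and $d$ modulo each distinct length, therefore takes time $\tilde O(n)$.

**Proposition 2 (Beneš routing [4, 19]).** *Let $W=2^r\ge2$. Every permutation of $[0,W)$ can be written, in time $O(W\log W)$, as a product $\rho_{2r-1}\cdots\rho_1$ of permutations such that each difference $\rho_\ell(j)-j$ lies in $\{0,\pm1,\pm2,\pm4,\dots,\pm W/2\}$.*

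A *linear circuit* is a circuit whose gates compute linear combinations of two earlier values. It can be written as a sparse system, with one unknown and one equation per gate.

**Proposition 3 ([9, Chapters 8–11]).** *Products, quotients and greatest common divisors of polynomials of degree at most $n$ over $\mathbb F_p$ can be computed in time $\tilde O(n)$. So can the remainders of such a polynomial modulo a list of polynomials of total degree at most $n$. For a fixed multiplier or a fixed list of moduli, these algorithms give linear circuits of size $\tilde O(n)$, constructible in time $\tilde O(n)$.*

**Complexity Analysis.** We use a RAM with words of logarithmic length, and a letter occupies $O(1)$ words. Randomised algorithms may err with probability at most $1/3$.

## 3 Reducing from a sparse system of linear equations

Our main lower bound is the following.

**Theorem 1.** *From a system of size $N$ over $\mathbb F_p$ one can compute, deterministically and in time $O(N\log^2N)$, a lamplighter pair $(\sigma,\tau)$ on $O(N\log^2N)$ points and binary strings $v,w$ with these properties.*

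1. *The pair depends only on $p$ and $N$. It generates a transitive group $G\cong C_p\wr C_m$, where $m$ is a power of $p$.*
2. *The system is solvable if and only if $gv=w$ for some $g\in G$.*
3. *A solution can be read off from any such $g$ in time $O(N)$.*

We first rewrite the system so that its equations are translates of a few patterns. We then merge the patterns into one polynomial, which will define $\tau$.

Let $W=2^r$ be the least power of two that is at least $pN$, and put $R=(2r+1)W$. Let $h_1,\dots,h_t$, with $h_1=1$ and $t=2r+4$, be the polynomials
$$1,\qquad 1-X,\qquad 1-X-X^W,\qquad 1-X^{W+\delta}\quad(\delta\in\{0,\pm1,\pm2,\pm4,\dots,\pm W/2\}).$$
All have degree less than $R$.

**Lemma 1.** *In time $O(N\log N)$, the system can be converted into equations*
$$(h_kf)_u=b_{k,u},\qquad (k,u)\in I\subseteq[1,t]\times[0,R),$$
*for an unknown polynomial $f$ of degree less than $R$. The new system is solvable if and only if the old one is. Every solution $f$ contains a solution of the old system at known positions.*

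*Proof.* Write each term $\alpha x$, with $\alpha\in[1,p)$, as a sum of $\alpha$ copies of $x$. Write an empty left-hand side as a sum of $p$ copies of some unknown. There are now $K\le W$ occurrences of unknowns.

Number the occurrences $0,\dots,K-1$ so that those of the same unknown are consecutive. Choose a permutation $\rho$ of $[0,W)$ that rearranges $[0,K)$ so that occurrences in the same equation become consecutive. Factor it as $\rho_L\cdots\rho_1$, with $L=2r-1$, by Proposition 2.

Divide the coefficients of $f$ into layers $0,\dots,L+1$ of length $W$, and impose the following equations.

- *Equal copies.* If occurrences $j-1$ and $j$ belong to the same unknown, require $f_j-f_{j-1}=0$.
- *Routing.* For $\ell\in[1,L]$ and $j\in[0,W)$, require $f_{\ell W+\rho_\ell(j)}-f_{(\ell-1)W+j}=0$.
- *Partial sums.* Let $j\in[0,K)$ be a position in the rearranged order, and put $u=(L+1)W+j$. If $j$ is the first position of an equation, require $f_u-f_{u-W}=0$. Otherwise require $f_u-f_{u-1}-f_{u-W}=0$.
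- *Right-hand sides.* If $j$ is the last position of an equation with right-hand side $b$, also require $f_u=b$.

Each equation has the stated form, and different equations have different pairs $(k,u)$.

The first family says that layer 0 records an assignment to the old unknowns. The second says that layer $L$ holds the same values, grouped by equation. The last two say that each group has the right sum. Unknowns that occur nowhere can be given any value. ∎

Let $m$ be the least power of $p$ that is at least $2R(t+1)$, and put
$$a=\sum_{k=1}^tX^{2Rk}h_k .$$
If $\deg f<R$, then each $h_kf$ has degree less than $2R$. The summands of $af$ therefore occupy disjoint ranges of exponents below $m$, and $(af)_{2Rk+u}=(h_kf)_u$.

Put $T=\{2Rk+u:(k,u)\in I\}\subseteq[R,m)$, and write $b_{2Rk+u}=b_{k,u}$. In the ring $\mathbb F_p[X]/(X^m-1)$, the system has become
$$f_i=0\quad(i\in[R,m)),\qquad\qquad (af)_i=b_i\quad(i\in T).\tag{$*$}$$

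We now construct the group. Let $\Omega=\mathbb Z_m\times\mathbb F_p\times\mathbb F_p$, and call $\{i\}\times\mathbb F_p^2$ the $i$th *fibre*. Define
$$\sigma(i,y,z)=(i+1,y,z),\qquad \tau(i,y,z)=(i,\;y+\mathbf 1_{i=0},\;z+a_i).$$
Each $\tau_j$ translates each fibre, so $(\sigma,\tau)$ is a lamplighter pair. Moreover,
$$\tau^f(i,y,z)=(i,\;y+f_i,\;z+(af)_i).\tag{1}$$
Thus every element of $G$ is uniquely $\tau^f\sigma^s$ with $f\in\mathbb F_p[X]/(X^m-1)$ and $s\in\mathbb Z_m$, and $G\cong C_p\wr C_m$.

The following table gives the points of fibre $i$ at which the strings equal 1. They equal 0 elsewhere.

| fibre | $v$ | $w$ |
|---|---|---|
| $i\in[0,R)$ | all points | all points |
| $i\in T$ | the point $(0,0)$ | the point $(0,b_i)$ |
| any other $i$ | the line $y=0$ | the line $y=0$ |

**Lemma 2.** *We have $\tau^f\sigma^sv=w$ if and only if $s=0$ and $f$ satisfies $(*)$.*

*Proof.* In both strings, the fibres consisting entirely of ones are those indexed by $[0,R)$. The element $\tau^f$ preserves each fibre, and no nontrivial rotation of $\mathbb Z_m$ preserves $[0,R)$. Hence $s=0$ is necessary.

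Now apply (1) fibre by fibre. A full fibre imposes no condition. A fibre containing the line imposes $f_i=0$. A fibre $i\in T$ imposes $f_i=0$ and $(af)_i=b_i$. Together these conditions are $(*)$. ∎

**Example 2.** Lemma 2 holds for any $a$, any $0<R<m$ and any $T\subseteq[R,m)$. For a small instance, take $p=2$, $m=4$, $R=2$, $a=X+X^2$, $T=\{2,3\}$ and $b_2=b_3=1$. Then $(*)$ reads $f_2=f_3=0$, $f_0+f_1=1$ and $f_1=1$. The solution $f=X$ corresponds to $\tau_1$, which flips $y$ in fibre 1 and flips $z$ in fibres 2 and 3. This carries $v$ to $w$. ∎

**Summing up.** The number of points is $p^2m=O(Rt)=O(N\log^2N)$, and the instance can be written down within this time. The polynomial $a$ depends only on $p$ and $W$. Since $a_0=0$ and $a_{2R}=1$, the elements $\tau_i$ and $\tau_{i-2R}$ translate fibre $i$ by $(1,0)$ and $(0,1)$. Hence $G$ is transitive.

Lemmas 1 and 2 give property 2. They also give property 3, because $f_i$ is the second coordinate of $g(i,0,0)$. This proves Theorem 1. ∎

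**Remark 1.** For $p=2$ the second generator is an involution. We cannot make both generators involutions without making the problem easy. In that case the group is $\langle\sigma\tau\rangle\cup\langle\sigma\tau\rangle\tau$, and two runs of the algorithm of [12] suffice.

Lamplighter groups are hard to avoid. Burns and Medvedev [5] proved the following dichotomy for every group word $\theta$. Either the law $\theta=1$ holds in $C_p\wr\mathbb Z$ for some prime $p$, or there are constants $c,e$ such that every finite group satisfying it has a nilpotent normal subgroup of class at most $c$ whose quotient has exponent dividing $e$.

**Corollary 1.** *Assume $\mathrm H_p$ for every prime $p$. Suppose that, for some $\varepsilon>0$, the orbit problem for binary strings and transitive two-generator groups satisfying $\theta=1$ can be decided in randomised time $O(n^{2-\varepsilon})$. Then, for each $k$, the finite $k$-generator groups satisfying $\theta=1$ have nilpotent normal subgroups of bounded class and bounded index.*

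*Proof.* If the law held in $C_p\wr\mathbb Z$, it would hold in the quotients $C_p\wr C_m$, and Theorem 1 would contradict $\mathrm H_p$. So the second alternative applies. By Zelmanov's solution of the restricted Burnside problem [21], a finite $k$-generator group of exponent dividing $e$ has order bounded in terms of $k$ and $e$. ∎

## 4 Reducing back to linear equations

We now show that no action of the lamplighter group is harder than sparse linear algebra.

**Theorem 2.** *For lamplighter pairs on $n$ points and any alphabet, the search version of the orbit problem has a randomised algorithm that runs in time $\tilde O(n)$, apart from $O(\log^2n)$ calls to a solver for the search problem on systems of size $\tilde O(n)$ over $\mathbb F_p$.*

Rename the letters as integers below $2n$, and write them in binary on $O(\log n)$ disjoint copies of $\Omega$. The generators act on every copy and still form a lamplighter pair. We may thus assume that $v,w\in\mathbb F_p^\Omega$, and we keep the notation $n=|\Omega|$.

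The proof has three parts. We describe $M$ by a small circuit. We extend Proposition 1 to equality modulo a subspace. We then apply that extension once for each polynomial degree.

Call the orbits of $M$ *blocks*. Since $M$ is elementary abelian, it induces a regular elementary abelian group on each block $B$. So $B$ can be identified with a space $\mathbb F_p^{k_B}$ on which $M$ induces the group of all translations. Let $t_B(\mu)$ be the translation vector of $\mu\in M$ on $B$. Every element of $G$ normalises $M$, and therefore maps blocks to blocks by affine maps.

**Lemma 3.** *In time $\tilde O(n)$ one can compute the blocks, such coordinates on them, and a linear circuit of size $\tilde O(n)$ whose set of outputs is $\{(t_B(\mu))_B:\mu\in M\}$.*

*Proof.* Let $O$ be an orbit of $G$, take $o\in O$, and let $B_0=Mo$ have size $p^k$. The blocks in $O$ are $B_j=\sigma^jB_0$ for $j\in[0,q)$, where $q=|O|/p^k$.

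The permutation $\sigma^q$ acts affinely on $B_0$, so it is represented by a matrix in $\mathrm{GL}_{k+1}(p)$. The powers of this matrix lie in an algebra of dimension at most $k+1$, so its order is less than $p^{k+1}$. The actions of $\sigma^q$ on the other blocks of $O$ are conjugate to this one. Hence the order $m_O$ of $\sigma$ on $O$ is at most $p|O|$. We can compute $m_O$ from the cycle lengths of $\sigma$. On $O$, the permutation $\tau_i$ depends only on $i$ modulo $m_O$.

Once the cycles of $\sigma$ are stored in arrays, any value $\tau_i(u)$ can be found in constant time. Label $o$ with the zero vector and run through $i\in[0,m_O)$. Whenever $\tau_io$ is unlabelled, take $\tau_i$ as a new basis vector, and label the images of the labelled points under $\tau_i,\dots,\tau_i^{p-1}$ accordingly. By regularity, this produces $B_0$ and coordinates on it. Transport the coordinates to $B_j$ by $\sigma^j$.

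Let $a^{(i)}\in\mathbb F_p^k$ be the label of $\tau_io$, with $i$ read modulo $m_O$. Since $\sigma^{-j}\tau_i\sigma^j=\tau_{i-j}$, we have
$$t_{B_j}(\tau^f)=\sum_if_i\,a^{(i-j)}.$$
These vectors are obtained from $f\bmod(X^{m_O}-1)$ by $k$ cyclic convolutions with fixed sequences.

Finally, $\tau^f=\mathrm{Id}$ whenever $f$ is a multiple of $\prod_O(X^{m_O}-1)$. This product has degree at most $pn$, so every element of $M$ is $\tau^f$ for some $f$ of degree less than $pn$. The circuit takes such an $f$, reduces it modulo all the $X^{m_O}-1$, and performs the convolutions. Proposition 3 gives the bounds. ∎

A *sparse presentation* of a subspace $Q\le\mathbb F_p^\Omega$ is a pair of matrices $A,C$, with $\tilde O(n)$ rows, columns and nonzero entries, such that $Q=\{C\xi:A\xi=0\}$. One solver call tests whether a vector belongs to $Q$ and, if it does, supplies a corresponding $\xi$.

**Lemma 4.** *Let $g$ be a permutation of $\Omega$, and let $Q$ be a $g$-invariant subspace with a given sparse presentation. Let $v,w\in\mathbb F_p^\Omega$, and define $d>0$ by $d\mathbb Z=\{s:g^sv-v\in Q\}$. With probability at least $1-n^{-2}$, one can compute $g^d$ and either find a power $g^{s_0}$ with $g^{s_0}v-w\in Q$ or correctly report that none exists. This takes time $\tilde O(n)$ and $O(\log n)$ solver calls.*

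*Proof.* We construct a random linear map that vanishes on $Q$ and turns the question into an ordinary orbit problem for a cyclic group.

*Sampling the annihilator.* A vector $\lambda$ lies in $Q^\perp$ exactly when $C^{\mathsf T}\lambda=A^{\mathsf T}\nu$ for some $\nu$. Thus $Q^\perp$ is a projection of the kernel of the sparse matrix $E=(C^{\mathsf T}\mid -A^{\mathsf T})$. Choose $\zeta$ uniformly at random, and ask the solver for $\zeta'$ with $E\zeta'=E\zeta$. The solver sees only $E\zeta$, so $\zeta-\zeta'$ is uniform in $\ker E$. Its projection $\lambda$ is uniform in $Q^\perp$.

*The linear map.* Let $\ell_1,\dots,\ell_r$ be the cycle lengths of $g$, including fixed points. Let $\Lambda$ be the least common multiple of the polynomials $X^{\ell_j}-1$. For $x\in\mathbb F_p^\Omega$, put
$$F(x)=\Lambda\sum_{s\ge0}\langle\lambda,g^sx\rangle X^s .$$
The $j$th cycle contributes a fraction $c_j/(1-X^{\ell_j})$ to the series, where $\deg c_j<\ell_j$ and $c_j$ is computed by one cyclic convolution. Hence $F(x)$ is a polynomial of degree less than $\deg\Lambda$. Adding the fractions along a balanced binary tree, with least common denominators, computes it in time $\tilde O(n)$.

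Let $\Phi_\lambda(x)$ be the string of length $n$ formed by the coefficient vectors of $F(x)\bmod(X^{\ell_j}-1)$ for $j=1,\dots,r$. By definition,
$$F(x)=\Lambda\langle\lambda,x\rangle+XF(gx).$$
Therefore $\Phi_\lambda(gx)=\hat g\,\Phi_\lambda(x)$, where $\hat g$ rotates each of the $r$ pieces one step to the left.

Furthermore, $\Phi_\lambda(x)=0$ holds exactly when $\Lambda$ divides $F(x)$, that is, when $F(x)=0$. So $\Phi_\lambda$ vanishes on $Q$. For a fixed $x\notin Q$, we have $\langle\lambda,x\rangle\ne0$, and hence $\Phi_\lambda(x)\neq0$, with probability at least $1/2$.

*The cyclic problem.* Take $\kappa=\lceil3\log_2n\rceil$ independent samples $\lambda$. Stack the strings $\Phi_\lambda(x)$ into one string $\Phi(x)$ over the alphabet $\mathbb F_p^\kappa$. Proposition 1 computes $d'>0$ with $d'\mathbb Z=\{s:\hat g^s\Phi(v)=\Phi(v)\}$. Clearly $d'$ divides $d$.

If $d'\ne d$, then $\Phi(g^{d/\ell}v-v)=0$ for some prime $\ell$ dividing $d$, although $g^{d/\ell}v-v\notin Q$. Such primes divide the order of $g$, so there are at most $n$ of them. Hence $d'\ne d$ has probability at most $n2^{-\kappa}\le n^{-2}$.

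Suppose that $d'=d$. The set $S=\{s:g^sv-w\in Q\}$ is contained in $S'=\{s:\hat g^s\Phi(v)=\Phi(w)\}$, and each is empty or a coset of $d\mathbb Z$. Compute $S'$ by Proposition 1. If it has a member $s_0$, one further call tests whether $s_0\in S$. If $S'$ is empty or this test fails, then $S$ is empty. Since $g$ and $\hat g$ have the same cycle lengths, the required powers of $g$ can be computed as in Proposition 1. ∎

On a block, every function is a unique polynomial in the coordinates with all exponents below $p$. Interpolating or evaluating one variable at a time converts between values and coefficients, by a linear circuit of size $O(k_B|B|)$.

Let $P_i$ be the space of functions that have total degree at most $i$ on every block, and let $P_{-1}=0$. Then $P_\Delta=\mathbb F_p^\Omega$ for $\Delta=(p-1)\max_Bk_B=O(\log n)$. Each $P_i$ is $G$-invariant, because $G$ acts by affine maps between blocks. Translations preserve the terms of highest degree, so $(\mu-1)P_i\subseteq P_{i-1}$ for $\mu\in M$ and $i\ge0$.

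Define subgroups
$$G_i=\{g\in G:gv-v\in P_i\},\qquad M_i=M\cap G_i,$$
and, for $i\ge0$, put
$$Q_i=\{\mu v-v:\mu\in M_i\}+P_{i-1}.$$
For $\mu\in M$ and $g\in G_i$ we have $(\mu-1)(gv-v)\in P_{i-1}$. Equivalently,
$$\mu gv\equiv gv+(\mu v-v)\pmod{P_{i-1}}.\tag{2}$$

**Lemma 5.** *For $i\in[0,\Delta]$, the set $Q_i$ is a $G_i$-invariant subspace. A sparse presentation $(A,C)$ of it can be computed in time $\tilde O(n)$. From any $\xi\in\ker A$ one can compute, in time $\tilde O(n)$, an element $\mu\in M_i$ with $\mu v-v\equiv C\xi\pmod{P_{i-1}}$.*

*Proof.* Taking $g\in M_i$ in (2) shows that $\mu\mapsto\mu v-v$ is a homomorphism $M_i\to P_i/P_{i-1}$. So $Q_i$ is a subspace. For $g\in G_i$ and $\mu\in M_i$, put $\mu'=g\mu g^{-1}\in M_i$. By (2),
$$g(\mu v-v)=\mu'gv-gv\equiv\mu'v-v\pmod{P_{i-1}},$$
which proves invariance.

For a block $B$, let $v_B$ be the restriction of $v$. Let $U_{B,i}$ be the space of translations $u$ of $B$ for which $uv_B-v_B$ has degree at most $i$, where degree at most $-1$ means zero. Then $\mu\in M_i$ if and only if $t_B(\mu)\in U_{B,i}$ for every $B$.

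As above, the map $u\mapsto uv_B-v_B$ is linear on $U_{B,i}$ modulo polynomials of degree at most $i-1$. Its kernel is $U_{B,i-1}$. Starting from $U_{B,\Delta}=\mathbb F_p^{k_B}$, we therefore obtain bases of all these spaces by Gaussian elimination on matrices with at most $k_B$ rows and $|B|$ columns. This takes time $\tilde O(|B|)$.

Let $(u_{B,j})_j$ be the basis of $U_{B,i}$. The presentation uses the following unknowns and equations:

- the circuit of Lemma 3, with outputs $t_B$;
- scalars $\gamma_{B,j}$, subject to $t_B=\sum_j\gamma_{B,j}u_{B,j}$;
- the coefficients of a function $\psi\in P_{i-1}$, and the circuits that evaluate it.

On $B$, the output $C\xi$ is
$$\psi+\sum_j\gamma_{B,j}(u_{B,j}v_B-v_B).$$
The equations say exactly that $(t_B)_B$ describes an element $\mu\in M_i$, which we can write down. By linearity, the output is congruent to $\mu v-v$ modulo $P_{i-1}$. Since $\psi$ is free, the outputs form exactly $Q_i$. The total size is $\tilde O(n)$. ∎

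> **Algorithm 1** The orbit problem for a lamplighter pair
>
> Set $g:=\sigma$ and $h:=\mathrm{Id}$. For $i=\Delta,\Delta-1,\dots,0$:
>
> 1. Put $w':=h^{-1}w$. Apply Lemma 4 to $g$, $Q_i$, $v$ and $w'$. If there is no suitable power, return NO. Otherwise obtain $g^{s_0}$ and $g^d$.
> 2. Using two solver calls and Lemma 5, find $\mu_0,\mu_1\in M_i$ such that, modulo $P_{i-1}$,
> $$\mu_0v-v\equiv w'-g^{s_0}v,\qquad \mu_1v-v\equiv v-g^dv.$$
> 3. Replace $h$ by $h\mu_0g^{s_0}$, and then replace $g$ by $\mu_1g^d$.
>
> Return $h$.

*Proof of Theorem 2.* Suppose that every application of Lemma 4 succeeds. We claim that, at the start of round $i$,
$$G_i=M_i\langle g\rangle,\qquad h\in G,\qquad hv\equiv w\pmod{P_i}.$$
This holds for $i=\Delta$.

In round $i$ we have $w'\equiv v\pmod{P_i}$. So any element of $G$ that carries $v$ to $w'$ modulo $P_{i-1}$ lies in $G_i$, and has the form $\mu g^s$ with $\mu\in M_i$. By (2), a suitable $\mu$ exists for a given $s$ exactly when $g^sv-w'\in Q_i$. A return of NO is therefore correct. Otherwise (2) shows that the new $h$ satisfies $hv\equiv w\pmod{P_{i-1}}$.

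Equation (2) also shows that $\mu_1g^d\in G_{i-1}$, and that every element $\mu g^s$ of $G_{i-1}$ has $d\mid s$. Multiplying such an element by $(\mu_1g^d)^{-s/d}$ gives an element of $M\cap G_{i-1}=M_{i-1}$. Hence $G_{i-1}=M_{i-1}\langle\mu_1g^d\rangle$, and the claim is preserved.

After round 0 we have $hv=w$. There are $O(\log n)$ rounds, each taking time $\tilde O(n)$ and $O(\log n)$ calls. The total failure probability is $O(n^{-2}\log n)$. ∎

**Corollary 2.** *Let $\beta\ge1$. The search version of the orbit problem for lamplighter pairs can be solved in randomised time $\tilde O(n^\beta)$ if and only if the search problem for systems of size $N$ over $\mathbb F_p$ can be solved in randomised time $\tilde O(N^\beta)$. In particular, it can be solved in randomised time $\tilde O(n^2)$. Under $\mathrm H_p$, even its decision version cannot be solved in randomised time $O(n^{2-\varepsilon})$ for any $\varepsilon>0$.*

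*Proof.* Combine Theorems 1 and 2 with Wiedemann's algorithm. A solver that may err is repeated $O(\log n)$ times per call, and any solution it proposes is checked. Its output still depends only on the system and its own random choices, so the sampling in Lemma 4 remains uniform. ∎

## 5 Testing membership when the orbits are small

The group of Theorem 1 has a single large orbit, and the system is hidden in the strings. With one more step in the derived series, we can place the coefficients in the generators and use only very small orbits.

**Theorem 3.** *From a system of size $N$ over $\mathbb F_p$ one can compute, deterministically and in time $\tilde O(N)$, permutations $\sigma,\tau,\pi$ of $O(N\log^4N)$ points such that the system is solvable if and only if $\pi\in G=\langle\sigma,\tau\rangle$. Here $G$ is a $p$-group of derived length at most three, and its orbits have size $O(\log^4N)$. Under $\mathrm H_p$, membership in such groups therefore cannot be decided in randomised time $O(n^{2-\varepsilon})$ for any $\varepsilon>0$.*

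By introducing partial sums, we may assume that there are $O(N)$ equations, each of the form
$$\sum_{k=1}^3\alpha_{e,k}\,x_{a(e,k)}=b_e .$$
Here $e$ indexes the equations, zero coefficients are allowed, and the unknowns $x_a$ are indexed by $a\in\{0,1\}^c$ with $1\le c=O(\log N)$. For an index $a$, put
$$J(a)=\{\,2i-1+a_i:i\in[1,c]\,\}\subseteq[1,2c].$$
These sets all have size $c$, and they are distinct for distinct indices.

Let $q$ be the least power of $p$ exceeding $4c$. Since $(1+X)^q=1+X^q$ over $\mathbb F_p$ and $c<q$, the residue of $\binom yc$ modulo $p$ depends only on $y\in\mathbb Z_q$.

The points are the tuples $(e,l,y,z)$ with $l\in\mathbb Z_q$, $y\in\mathbb Z_q^3$ and $z\in\mathbb F_p$. A *fibre* is obtained by fixing $(e,l)$. The permutation $\sigma$ decreases $l$ by one. The permutation $\tau$ preserves each fibre $(e,l)$ and acts on it as follows:

- if $l=0$, it adds $\sum_k\alpha_{e,k}\binom{y_k}c$ to $z$;
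- if $l\in[1,2c]$, it adds $\mathbf 1_{l\in J(a(e,k))}$ to $y_k$, for $k=1,2,3$;
- otherwise it acts trivially.

Thus $\tau_j$ acts on fibre $(e,l)$ as $\tau$ acts on fibre $(e,l+j)$. Let $\pi$ add $b_e$ to $z$ on each fibre $(e,0)$ and fix all other points.

**Lemma 6.** *For each index $a$, the group $G$ contains an element $\kappa_a$ that adds the coefficient of $x_a$ in equation $e$ to $z$ on each fibre $(e,0)$, and fixes all other points.*

*Proof.* Write $J(a)=\{j_1,\dots,j_c\}$, and put $\kappa_a=[\tau_0,\tau_{j_1},\dots,\tau_{j_c}]$.

Consider a fibre $(e,l)$ with $l\ne0$. There $\tau_0$ acts by a translation of $y$. So does $\tau_{j_1}$, unless $l=q-j_1$. In that case $l>2c$ and $\tau_0$ acts trivially. Either way $[\tau_0,\tau_{j_1}]$ is trivial on the fibre, and hence so is $\kappa_a$.

Now consider the fibre $(e,0)$. The commutator of the map that adds $\varphi(y)$ to $z$ with the map that adds $u$ to $y$ is the map that adds $\varphi(y+u)-\varphi(y)$ to $z$. So the term $\binom{y_k}c$ undergoes $c$ differences, each with step 0 or 1.

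If some step is 0, the term vanishes. If all steps are 1, it becomes the constant 1, by Pascal's rule. All steps are 1 exactly when $J(a)\subseteq J(a(e,k))$, that is, when $a=a(e,k)$. Thus $\kappa_a$ adds $\sum_k\alpha_{e,k}\mathbf 1_{a=a(e,k)}$ to $z$. ∎

*Proof of Theorem 3.* If $(x_a)$ is a solution, Lemma 6 gives $\pi=\prod_a\kappa_a^{x_a}\in G$.

Conversely, suppose that $\pi\in G$. The subgroup $H=\langle\tau_j:j\in\mathbb Z_q\rangle$ is normal and preserves every fibre, and $G=H\langle\sigma\rangle$. Since $\pi$ preserves the fibres, it is a product of elements $\tau_j$. Apply the factors of this product, one at a time, to the point $(e,0,0,0)$.

At any moment, let $Y(a)$ be the number of factors applied so far whose index lies in $J(a)$. This number does not depend on $e$, and the current point has $y_k\equiv Y(a(e,k))\pmod q$. Define $x_a\in\mathbb F_p$ to be the sum of $\binom{Y(a)}c$ over all moments at which $\tau_0$ is applied. The final value of $z$ is then $\sum_k\alpha_{e,k}x_{a(e,k)}$. It also equals $b_e$, so $(x_a)$ is a solution.

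On each fibre, $H$ acts by maps $(y,z)\mapsto(y+u,z+\varphi(y))$, and these maps form a metabelian $p$-group. Since $G/H$ is cyclic of order $q$, the group $G$ is a $p$-group of derived length at most three. Each orbit has a fixed value of $e$, and so has at most $pq^4=O(\log^4N)$ points. The bounds on the degree and the running time follow. ∎

**Remark 2.** The second half of the proof used only the images of the points $(e,0,0,0)$. So the same hardness holds for the orbit problem with binary strings that have at most one 1 in each orbit. For a single generator, such instances are the systems of congruences solved in linear time in [12].

## 6 Future work

Theorem 2 uses the fact that $G/M$ is cyclic. We do not know whether all metabelian groups with boundedly many generators admit a similar reduction to sparse systems, over prime fields or over the rings $\mathbb Z/p^k\mathbb Z$. Our converse also needs a solver that returns solutions, and it would be interesting to know whether the two decision problems are equivalent. Finally, Theorem 3 has no converse here. Membership in two-generator $p$-groups may be harder than sparse linear algebra, even when all orbits are small.

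## References

1. J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026).
2. L. Babai, E. M. Luks. Canonical labeling of graphs. STOC (1983).
3. M. Bafna, N. Vyas. Optimal fine-grained hardness of approximation of linear equations. arXiv:2106.13210 (2021).
4. V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press (1965).
5. R. G. Burns, Yu. Medvedev. Group laws implying virtual nilpotence. J. Aust. Math. Soc. 74 (2003).
6. E. M. Clarke, R. Enders, T. Filkorn, S. Jha. Exploiting symmetry in temporal logic model checking. Formal Methods in System Design 9 (1996).
7. N. Fischer. The Hyperclique Hypothesis is false. arXiv:2611.03880 (2026).
8. M. Furst, J. Hopcroft, E. M. Luks. Polynomial-time algorithms for permutation groups. FOCS (1980).
9. J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, 3rd edn. Cambridge University Press (2013).
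10. E. Kaltofen, B. D. Saunders. On Wiedemann's method of solving sparse linear systems. AAECC (1991).
11. R. Kyng, P. Zhang. Hardness results for structured linear systems. FOCS (2017).
12. A. W. Lin, S. Zhou. A linear-time algorithm for the orbit problem over cyclic groups. arXiv:1411.3164 (2014).
13. E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. J. Comput. Syst. Sci. 25 (1982).
14. E. M. Luks. Computing in solvable matrix groups. FOCS (1992).
15. E. M. Luks, F. Rákóczi, C. R. B. Wright. Some algorithms for nilpotent permutation groups. J. Symb. Comput. 23 (1997).
16. P. McKenzie, S. A. Cook. The parallel complexity of abelian permutation group problems. SIAM J. Comput. 16 (1987).
17. B. H. Neumann, H. Neumann. Embedding theorems for groups. J. London Math. Soc. 34 (1959).
18. A. Polishchuk, D. A. Spielman. Nearly-linear size holographic proofs. STOC (1994).
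19. A. Waksman. A permutation network. J. ACM 15 (1968).
20. D. H. Wiedemann. Solving sparse linear equations over finite fields. IEEE Trans. Inf. Theory 32 (1986).
21. E. I. Zelmanov. Solution of the restricted Burnside problem for groups of odd exponent. Math. USSR-Izv. 36 (1991); A solution of the restricted Burnside problem for 2-groups. Math. USSR-Sb. 72 (1992).
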